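# PAC Learning Read-Once Branching Programs with Unknown Variable Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning read-once branching programs with membership queries when the order of the variables is not given. With a given order, Angluin's algorithm takes polynomial time. We show that without it, the complexity for polynomial-size programs on $n$ variables is $\exp(\tilde\Theta(\sqrt n))$. We give a distribution-free PAC algorithm with this running time, even when different paths use different orders. A matching lower bound holds for arbitrary hypotheses under exponential hardness of two standard lattice problems. If factoring Blum integers is hard, polynomial time is impossible already at constant width. For exact learning with read-once hypotheses, we prove unconditional upper and lower bounds of the same form on the number and size of the queries.

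## 1 Introduction

Membership queries make it possible to recover a small-memory computation from a black box, provided that the box reads its input from left to right. When the input is a vector of features, the order in which they are read is part of what must be learned. Can we efficiently learn a small program that reads each feature at most once?

If the program follows one known order, it is a finite automaton and the answer is yes [2, 17]. Why is this not enough?

One might hope that the order is irrelevant, as it is when learning decision trees [12]. But $x_1y_1\oplus\cdots\oplus x_my_m$ has width four in one order and exponential width in another. One might instead hope that queries reveal the order, as they reveal the structure of read-once formulas [3] and of programs in which each variable labels a single node [28]. Finding the best order is NP-hard [10, 30], but a learner needs neither the best order nor a hypothesis of the same form. The cryptographic lower bounds that survive membership queries [4] use nondeterminism or repeated access to the input.

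To our knowledge, the problem has remained open since the work of Raghavan and Wilkins [28] and Gavaldà and Guijarro [17]. We know of no earlier $2^{o(n)}$-time algorithm and no hardness result for arbitrary hypotheses. We determine the complexity up to polylogarithmic factors in the exponent:

1. **An algorithm.** Read-once branching programs of size $s\ge n$ are PAC learnable with membership queries, under every distribution, in time $2^{O(\sqrt{n\log n\log s})}$.
2. **Hardness for arbitrary hypotheses.** Under exponential lattice assumptions, time $2^{\sqrt n/\mathrm{polylog}\,n}$ is necessary for polynomial-size programs with a single unknown order. Moreover, width four is as hard as CNF, and width eleven is as hard as general Boolean formulas.
3. **Unconditional bounds for exact learning.** With read-once hypotheses, $2^{\tilde\Theta(\sqrt n)}$ is the optimal bound on the number and size of the queries. The lower bound holds at width three.

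## 2 The Model

All logarithms are base two, and $[p]=\{1,\dots,p\}$.

### 2.1 Basic Definitions

A *branching program* is a directed acyclic graph with one source and with sinks labeled $0$ and $1$. Every other node tests a variable and has one outgoing edge for each value. Its *size* is the number of nodes. It is *read-once* (an ROBP) if no directed path tests a variable twice. Different paths may use different orders.

An *oblivious program* of length $L$ has state sets $Q_0,\dots,Q_L$, with $|Q_0|=1$ and an accepting subset of $Q_L$. At step $j$ it reads a fixed variable and applies a map $\delta_j:Q_{j-1}\times\{0,1\}\to Q_j$. Its *width* is $\max_j|Q_j|$. If it reads each variable exactly once, it is an *ordered binary decision diagram* (OBDD). An OBDD of width $w$ is an ROBP of size at most $wn+2$. The learner is never told the order.

**Proper Exact Learning:** The learner knows $n$ and a size bound $s$ for the target $f$. A *membership query* at $x$ returns $f(x)$. An *equivalence query* submits an ROBP $h$ of any size, and returns either "yes" or an input where $h\ne f$. The learner succeeds when it receives "yes". Its *cost* is the worst-case number of queries plus the size of its largest hypothesis. Computation is free. Even so, the cost is not polynomial.

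**Theorem 1.** *There is $c_0>0$ such that, for all large $n$, any randomized proper exact learner that succeeds with probability at least $1/2$ on every OBDD of width $3$ has cost at least $2^{c_0\sqrt n}$.*

**PAC Learning with Queries:** The learner receives $n,s,\epsilon,\delta$, membership queries, and labeled examples from an arbitrary unknown distribution $D$. With probability at least $1-\delta$, it must output a Boolean circuit $h$ with $\Pr_{x\sim D}[h(x)\ne f(x)]\le\epsilon$. Theorem 1 does not cover such hypotheses, but the next result does.

**Theorem 2.** *If OBDDs of width $4$ are PAC learnable with queries in polynomial time, then so are CNF formulas. If OBDDs of width $11$ are, then so are all Boolean formulas.*

Boolean formulas are not learnable in this sense if factoring Blum integers, inverting RSA, or deciding quadratic residuosity is intractable [4]. Learning CNF is also believed to be hard. Queries give essentially no help for it if one-way functions exist [4], and learning it from examples is hard if local pseudorandom generators of arbitrary polynomial stretch exist [14]. Appendix A proves both theorems.

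### 2.2 Main Assumption

Identifying the exponent for arbitrary hypotheses requires a quantitative assumption. Let $\lambda$ be a power of two. Let $q$ be the least prime with $q\ge\lambda^{10}$ and $q\equiv5\pmod 8$, so $q\le2\lambda^{10}$ for large $\lambda$. Put $\ell=\lceil\log q\rceil$, $R=\mathbb Z[X]/(X^\lambda+1)$ and $R_q=R/qR$. For a vector over $R$, let $\|\cdot\|$ be the largest absolute value of a coefficient.

**Assumption 1** (Exponential lattice hardness). *There is $c\in(0,1)$ such that, for all large $\lambda$, no randomized algorithm running in time $2^{c\lambda}$ does either of the following.*

1. *(Ring-SIS [23].) Given uniform $A\in R_q^{3\ell}$, find with probability at least $2^{-c\lambda}$ a nonzero $\zeta\in R^{3\ell}$ such that $A\cdot\zeta=0$ and $\|\zeta\|\le\lambda^4$.*
2. *(LWE [29].) Distinguish samples $(a,\langle a,\theta\rangle+e)$ from uniform samples in $\mathbb Z_q^\lambda\times\mathbb Z_q$ with advantage at least $1/2$. Here the secret $\theta$ and each $a$ are uniform, and each error $e\in\mathbb Z$ has probability proportional to $\exp(-\pi e^2/\lambda^2)$.*

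All parameters are polynomial in $\lambda$, a regime in which the best known attacks take time $2^{\Omega(\lambda)}$. We use the assumption only for the following theorem, proved in Appendix B.

**Theorem 3.** *Under Assumption 1, there is a constant $C$ such that OBDDs of size $n^7$ cannot be PAC learned with queries in time $2^{\sqrt n/\log^Cn}$, even for $\epsilon=\delta=1/10$.*

The three lower bounds share one construction. We take a program that reads its variables many times and replace each variable by a large block of copies. Each read then consumes a *secret* random subset of the block, and rejects unless the subset is constant. The new program is read-once, so it cannot check that different subsets of a block agree. However, a learner can make them disagree without being rejected only by guessing a union of the secret subsets.

### 2.3 Connections to Other Models and Techniques

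**Known Order:** Query algorithms for automata [2], OBDDs [17], multiplicity automata [7] and low-rank language models [18] rely on a fixed order. Like Angluin's algorithm [2], ours merges partial inputs that behave alike on a set of tests.

**Order Finding:** Gavaldà and Guijarro [17] relate learning with OBDD hypotheses to approximating the best order. Order finding is hard for OBDDs [10, 30] and for their algebraic analogue [8]. These results constrain the output representation and are computational. Theorem 1 is information-theoretic, while Theorems 2 and 3 allow any circuit.

**Narrow Programs:** OBDDs of width two are read-once formulas over binary gates, so they are learnable in polynomial time [13]. Programs of width three that may reread variables already contain DNF [16].

**Repeated Variables:** Repeating the input is the classical route to hardness of learning automata from examples [22, 27]. Replication also defeats *local* queries [6]. To defeat arbitrary queries, Angluin and Kharitonov [4] spend extra reads on consistency checks or use signatures. Our secret subsets remove the extra reads. Theorem 3 also uses their signature idea, with a scheme adapted from [1, 15, 25, 26].

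**Certificates:** Proper query complexity is governed by certificates of non-membership in the class [20, 21]. Both of our bounds for exact learning follow that framework.

## 3 The Result

From now on assume $2\le n\le s\le2^n$, and set
$$k=\left\lceil\sqrt{n\log s/\log n}\right\rceil,\qquad K=(2n)^k.$$

### 3.1 The Algorithm

A *restriction* $\rho$ is a partial assignment. Let $f_\rho(x)$ be the value of $f$ after $x$ is overwritten by $\rho$. We regard $f_\rho$ as a function on all of $\{0,1\}^n$. A *term* for $\rho$ is an assignment $\alpha$ to exactly $k$ variables that $\rho$ leaves free, and $\rho\alpha$ is the combined restriction. There are at most $K$ terms. If $x$ satisfies $\alpha$, then $f_{\rho\alpha}(x)=f_\rho(x)$.

The learner draws a set $X$ of examples, of the size given in Appendix C, and returns $\mathrm{Fit}(\varnothing)$.

> **Algorithm 1:** $\mathrm{Fit}(\rho)$
>
> 1. If at most $k$ variables are free, query the truth table of $f_\rho$ and return it.
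> 2. Query $f_{\rho\alpha}(x)$ for every term $\alpha$ and every $x\in X$. Put two terms in the same *class* if their answers agree on all of $X$.
> 3. Say that a class *covers* $x$ if $x$ satisfies one of its terms. Until $X$ is covered, select a class that covers the most uncovered points.
> 4. For each selected class, choose one member $\beta$ and compute $h_{\rho\beta}=\mathrm{Fit}(\rho\beta)$.
> 5. Return the following rule $h_\rho$. On input $x$, find the first term that $x$ satisfies in a selected class, and output $h_{\rho\beta}(x)$ for the chosen member $\beta$ of that class. If there is no such term, output $0$.

**The merging step:** After $k$ reads, the target is at one of at most $s$ nodes. Terms that lead to the same node fall in the same class. Hence $s$ classes cover $X$, and the greedy rule selects at most $ns$.

**Intuition for the recursion:** The selected terms need not be the ones that the target reads first. The search can proceed anyway, because every restriction of an ROBP is again an ROBP of size at most $s$. Each call examines $K$ terms, and the search has depth about $n/k$ and fan-out at most $ns$. Our choice of $k$ balances these two costs.

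### 3.2 The Guarantees

**Theorem 4** (PAC bound). *Algorithm 1 PAC learns ROBPs of size $s$ with queries, under every distribution, in time*
$$2^{O(\sqrt{n\log n\log s})}\cdot\mathrm{poly}\big(1/\epsilon,\log(1/\delta)\big).$$

The same structure yields a proper exact learner. Here we bound the cost only, and make no claim about running time.

**Theorem 5** (Exact bound). *ROBPs of size $s$ have a deterministic proper exact learner of cost $2^{O(\sqrt{n\log n\log s})}$.*

See Appendices C and D for the proofs. For polynomial $s$, both bounds are $2^{O(\sqrt n\log n)}$. Thus Theorem 4 matches Theorem 3, and Theorem 5 matches Theorem 1, up to polylogarithmic factors in the exponent. Both upper bounds remain $2^{o(n)}$ whenever $\log s=o(n/\log n)$.

## 4 Discussion

Hiding the variable order raises the complexity of learning read-once branching programs from polynomial to $\exp(\tilde\Theta(\sqrt n))$. This holds unconditionally for the cost of proper exact learning, and under Assumption 1 for the time of PAC learning. Three questions remain:

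1. Is there a polynomial-time algorithm under the uniform distribution? Our hard distributions have strongly correlated coordinates.
2. Are OBDDs of width three PAC learnable with queries in polynomial time?
3. Can an exact learner attain the bound of Theorem 5 in running time as well?

## A The Lower Bounds

### A.1 The construction

Let $P$ be an oblivious program of length $L$ computing $F:\{0,1\}^p\to\{0,1\}$, which reads variable $u_i$ exactly $r_i\ge1$ times. We allow transitions of $P$ to be undefined, in which case it rejects. Define its *load* as
$$\max_j\ \big|\{(\delta_j(\nu,b),b):\nu\in Q_{j-1},\ b\in\{0,1\},\ \delta_j(\nu,b)\text{ is defined}\}\big|.$$
The load is at most twice the width.

Fix $d\ge2$. Divide $dL$ new variables into $p$ *blocks*, where block $i$ has $dr_i$ variables. Let $E(u)$ be the input whose $i$th block is constantly $u_i$. Define $\bar F(E(u))=F(u)$, and set $\bar F=0$ outside the image of $E$.

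Let $\pi$ split each block $i$ uniformly at random into $r_i$ *runs* of size $d$, one for each step at which $P$ reads $u_i$. Define $f_\pi(x)=0$ if $x$ is nonconstant on some run. Otherwise, let $f_\pi(x)$ be the output of $P$ when each step receives the value of its run.

**Lemma 1.**

1. *$f_\pi$ has an OBDD whose width is at most the load of $P$ plus one, and $f_\pi\circ E=F$.*
2. *For every fixed $x$, $\Pr_\pi[f_\pi(x)\ne\bar F(x)]\le2^{1-d}$.*
3. *Consider a procedure, independent of $\pi$, that evaluates a function at no more than $T$ adaptively chosen points. Its executions on $f_\pi$ and on $\bar F$, with the same randomness, differ with probability at most $T2^{1-d}$.*

*Proof.* (1) Read the runs in the order of their steps. If the first variable of run $j$ has value $b$ and the current state of $P$ is $\nu$, move to $(\delta_j(\nu,b),b)$. Stay there while the remaining variables of the run equal $b$. An undefined transition or an unequal variable leads to one absorbing, rejecting state. On $E(u)$, each step receives the correct bit of $u$.

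(2) By (1), we may assume that $x$ is nonconstant on some block, of size $dr$. Then $\bar F(x)=0$. For $f_\pi(x)=1$, the ones in this block must form a union of runs. In particular, they must number $ad$ for an integer $0<a<r$. In that case the probability that they form a union of runs is
$$\binom ra\Big/\binom{rd}{ad}\le\binom ra^{1-d}\le2^{1-d},$$
since $\binom{rd}{ad}\ge\binom ra^d$ and $\binom ra\ge2$.

(3) The points evaluated in the execution on $\bar F$ are independent of $\pi$. If $f_\pi$ agrees with $\bar F$ on all of them, the executions coincide. Apply (2) and a union bound. ∎

### A.2 Proof of Theorem 1

There is $\gamma>0$ such that, for every large even $p$, some $3$-regular graph on $[p]$ has at least $\gamma p$ edges leaving every set of $p/2$ vertices [11]. Let $F(u)=1$ exactly when $u$ is the indicator of an independent set in this graph.

The program $P$ handles the edges in turn. For an edge $\{i,j\}$, it reads and stores $u_i$, and then reads $u_j$. It rejects if both are $1$, and otherwise returns to a single state. Its load is $2$, and every $r_i=3$. With $d=p$, each $f_\pi$ is an OBDD of width $3$ on $3p^2$ variables.

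**Lemma 2.** *Every ROBP for $\bar F$ has size at least $(16/15)^{\gamma p/30}$.*

*Proof.* Flipping any one variable of an accepted input makes a block nonconstant. Hence the path of every accepted input tests all variables.

Suppose two accepted inputs pass through a node $v$, having read the sets $S$ and $S'$. The first input's path to $v$, followed by the second input's path from $v$, is a directed path. Since the program is read-once, $S\subseteq S'$. By symmetry $S=S'$. Consequently, the hybrid that agrees with the first input on $S$ and with the second elsewhere is accepted.

For each independent set $u$, let $v(u)$ be the first node on the path of $E(u)$ at which the variables already read meet exactly $p/2$ blocks. Fix a node $v$ for which $\mathcal U_v=\{u:v(u)=v\}$ is nonempty, and let $I$ index these $p/2$ blocks. For $u,u'\in\mathcal U_v$, the hybrid of $E(u)$ and $E(u')$ is accepted. It therefore equals $E(u'')$ for an independent set $u''$, which must agree with $u$ on $I$ and with $u'$ off $I$.

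Thus every edge leaving $I$ has an endpoint that is $0$ throughout $\mathcal U_v$. There are at least $\gamma p/3$ such vertices. A ball of radius two has at most $10$ vertices, so we can choose at least $\gamma p/30$ of them with disjoint closed neighborhoods.

Now mark each vertex independently with probability $1/2$, and let $u$ consist of the marked vertices with no marked neighbor. This is always an independent set. Each chosen vertex belongs to it with probability $1/16$, independently. Hence $\Pr[u\in\mathcal U_v]\le(15/16)^{\gamma p/30}$. These probabilities sum to one over $v$, which proves the bound. ∎

Consider a learner that makes at most $T$ queries, with all hypotheses smaller than the bound in Lemma 2. For each hypothesis $h$, let $x_h$ be the first input where $h\ne\bar F$. The teacher returns $x_h$ whenever it is a valid counterexample, and otherwise gives any valid answer.

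Against $\bar F$, the teacher always returns $x_h$, and each query involves the value of the target at one point. By Lemma 1(3), the execution against $f_\pi$ is the same except with probability $T2^{1-p}$. That execution never contains "yes". Success with probability $1/2$ on every $f_\pi$ therefore requires $T\ge2^{p-2}$.

For general $n$, take the largest even $p$ with $3p^2\le n$, and let all functions ignore the extra variables. Lemma 2 still applies, since fixing variables does not increase size. ∎

### A.3 Proof of Theorem 2

A CNF has an oblivious program of load $3$. Read the variables of each clause in turn, remembering whether the clause is already satisfied. The value that satisfies the current literal leads to one state, and the other value leads to at most two. At the last literal, reject if the clause is unsatisfied, and otherwise return to a single state.

By Barrington's theorem [5], a Boolean formula has an oblivious program of width $5$ and length polynomial in the size of the formula. Its load is at most $10$.

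In both cases, append idle reads so that each of the $p$ variables is read exactly $r$ times, where $r$ is a known polynomial in the size bound. The load bounds are preserved, and $E$ is now known to the learner. The functions $f_\pi$ have width at most $4$ and $11$, respectively.

To learn $F$, run the OBDD learner on $n=dpr$ variables with confidence parameter $\delta/2$, stopping it at its time bound $T$. Turn each example $(u,F(u))$ into $(E(u),F(u))$. Answer each query according to $\bar F$, which takes at most one query to $F$. Output $h\circ E$.

For every $\pi$, the examples are correctly labeled by $f_\pi$. By Lemma 1, the output has error at most $\epsilon$ with probability at least $1-\delta/2-T2^{1-d}$. Since $T$ is polynomial in $dpr/(\epsilon\delta)$, some $d=O(\log(2pr/(\epsilon\delta)))$ makes the last term at most $\delta/2$. ∎

## B Proof of Theorem 3

We build a program of length $\lambda\,\mathrm{polylog}\,\lambda$ that takes time $2^{\Omega(\lambda)}$ to learn, and then apply Lemma 1 with $d=\lambda$. Its labels come from LWE. Short signatures prevent the learner from querying new LWE vectors.

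### B.1 The signatures

We use the tagged trapdoors of [1, 15, 26] with the rejection sampling of [25]. We include the analysis because we need exponential security.

Let $\mathbb B\subset R$ be the polynomials with coefficients in $\{0,1\}$. Let $\mathrm{bits}:R_q\to\mathbb B^\ell$ be coefficientwise binary expansion, and let $g=(1,2,\dots,2^{\ell-1})$, so that $g\cdot\mathrm{bits}(z)=z$. Set $J=2^{\lfloor c\lambda/4\rfloor}$. The *tags* are the $J$ elements of $\mathbb B$ of degree less than $\log J$. We identify $\mathbb Z_q^\lambda$ with $R_q$.

We use two published facts.

- **Invertibility** [24]. For a prime $q\equiv5\pmod8$, every nonzero $z\in R$ with $\|z\|<\sqrt{q/2}$ is invertible in $R_q$.
- **Leftover hash lemma** [19]. If $H$ is drawn from a universal family of maps $\mathcal X\to\mathcal Y$ and $x$ is uniform on $\mathcal X$, then $(H,H(x))$ is within total variation distance $\frac12\sqrt{|\mathcal Y|/|\mathcal X|}$ of $(H,\text{uniform})$.

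A *key* is $\kappa=(A,B,U,V)\in R_q^{2\ell}\times R_q^\ell\times R_q^\ell\times R_q$. A *signature* for a tag $t$ and a message $a\in R_q$ is a pair $(e,z)\in R^{2\ell}\times R_q$ such that
$$\|e\|\le\lambda^3,\qquad A\cdot e+B\cdot\mathrm{bits}(z)+tz=U\cdot\mathrm{bits}(a)+V.\tag{1}$$
Verification takes range checks and $O(\ell)$ ring operations. With fast multiplication, it has Boolean circuits of size $\lambda\,\mathrm{polylog}\,\lambda$.

Given one message $a_t$ for each tag, the following procedure produces a key and signs all $J$ messages.

> **Algorithm 2:** $\mathrm{Sign}((a_t)_t)$
>
> 1. Draw $A$, $U$, a tag $t^\star$ and $W\in\mathbb B^{2\ell\times\ell}$ uniformly. Set $B=AW-t^\star g$.
> 2. Draw $(e^\star,z^\star)$ uniformly subject to $\|e^\star\|\le\lambda^3$. Choose $V$ so that it is a signature for $(t^\star,a_{t^\star})$.
> 3. For each $t\ne t^\star$, draw $\xi\in R^{2\ell}$ uniformly subject to $\|\xi\|\le\lambda^3+\lambda\ell$. Set $z=(t-t^\star)^{-1}(U\cdot\mathrm{bits}(a_t)+V-A\cdot\xi)$ and $e=\xi-W\,\mathrm{bits}(z)$. Repeat until $\|e\|\le\lambda^3$, and fail after $3\lambda$ trials.
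> 4. Output the key and the $J$ signatures.

With this choice of $B$, the equation in (1) reads
$$A\cdot(e+W\,\mathrm{bits}(z))+(t-t^\star)z=U\cdot\mathrm{bits}(a)+V.\tag{2}$$
Hence step 3 produces signatures. The inverse in that step exists because $\|t-t^\star\|=1$. The running time is $J\,\mathrm{poly}(\lambda)$.

**Lemma 3** (The special tag is hidden). *For large $\lambda$, Algorithm 2 fails with probability at most $2^{-2\lambda}$. For fixed messages, its output conditioned on any value of $t^\star$ is within total variation distance $2^{-\lambda}$ of one distribution that does not depend on $t^\star$.*

*Proof.* We always have $\|W\,\mathrm{bits}(z)\|\le\lambda\ell$. A trial therefore succeeds whenever $\|\xi\|\le\lambda^3-\lambda\ell$. This has probability at least $(1-2\ell/\lambda^2)^{2\ell\lambda}\ge1/2$. The failure probability is at most $J2^{-3\lambda}\le2^{-2\lambda}$. At this cost in total variation, we may remove the limit on trials.

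By (2), each signature $(e,z)$ for $(t,a_t)$ with $t\ne t^\star$ arises from exactly one allowed $\xi$, namely $e+W\,\mathrm{bits}(z)$. Thus step 3 returns a uniform signature. The pair $(e^\star,z^\star)$ is initially uniform, and conditioning on $V$ imposes exactly the equation in (1). So, given $\kappa$, $W$ and $t^\star$, all $J$ signatures are independent and uniform among the valid ones. This conditional law depends only on $\kappa$.

It remains to show that $\kappa$ is nearly uniform. By invertibility, the maps $x\mapsto A\cdot x$ form a universal family on $\{x:\|x\|\le\lambda^3\}$. The columns of $W$ and the vector $e^\star$ are independent, and each is uniform on a subset of this set of size at least $q^{2\lambda}$. By the leftover hash lemma, $(A,AW,A\cdot e^\star)$ is within $(\ell+1)q^{-\lambda/2}$ of uniform. For fixed $U,t^\star,z^\star$, the map from this triple to $(A,B,V)$ is a bijection. The same bound therefore holds for $\kappa$, and the total distance is at most $2^{-\lambda}$. ∎

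Call $(t,a,e,z)$ a *forgery* if $t$ is a tag, (1) holds, and $a\ne a_t$.

**Lemma 4** (No forgeries). *Suppose an algorithm running in time $2^{c\lambda/2}$ chooses the messages and then receives the output of Algorithm 2. Under Assumption 1, it outputs a forgery with probability $o(1)$.*

*Proof.* Let $\eta$ be its success probability. Under the common distribution of Lemma 3, it succeeds with probability at least $\eta-2^{-\lambda}$, and its output is independent of $t^\star$. So in the actual experiment it forges with tag $t^\star$ with probability at least $(\eta-2^{-\lambda})/J-2^{-\lambda}$.

For such a forgery, subtracting two instances of (2) gives
$$A\cdot\big(e-e^\star+W(\mathrm{bits}(z)-\mathrm{bits}(z^\star))\big)+U\cdot\big(\mathrm{bits}(a_{t^\star})-\mathrm{bits}(a)\big)=0.$$
This is a Ring-SIS solution for the uniform vector $(A,U)\in R_q^{3\ell}$. It is nonzero because $a\ne a_{t^\star}$, and its norm is at most $2\lambda^3+\lambda\ell\le\lambda^4$. The exper can be run from a given $(A,U)$ in time less than $2^{c\lambda}$. Hence $\eta\le J(2^{-c\lambda}+2^{-\lambda})+2^{-\lambda}=o(1)$. ∎

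### B.2 The reduction

**The target.** Introducing a variable for each gate turns the verification circuit for $\kappa$ into a $3$-CNF $\Psi_\kappa$ of size $\lambda\,\mathrm{polylog}\,\lambda$. Its satisfying assignments $u$ are exactly the valid tuples $(t,a,e,z)$ together with their gate values. For $\theta\in\mathbb Z_q^\lambda$, define
$$F(u)=\Psi_\kappa(u)\wedge\big[(\langle a,\theta\rangle\bmod q)>q/2\big].$$
An oblivious program of width $q$ computes $F$. It checks the clauses and then reads the bits of $a$, maintaining the inner product modulo $q$. Pad it with idle reads so that every variable is read and its length is exactly $\lambda\log^C\lambda$, for a large integer constant $C$. The sequence of reads does not depend on $\theta$.

Apply the construction of Appendix A.1 with $d=\lambda$. Each $f_\pi$ has $n=\lambda^2\log^C\lambda$ variables and width at most $2q+1$, and hence size at most $n^7$.

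Suppose a learner runs in time $T=2^{\sqrt n/\log^Cn}=2^{o(\lambda)}$ with $\epsilon=\delta=1/10$. We use it to break LWE.

**The distinguisher.** Call a sample $(a,b)$, with $0\le b<q$, *usable* if $b$ is more than $\lambda^2$ away from each of $0$, $q/2$ and $q$.

1. Draw $2J$ samples and index the first $J$ usable ones by the tags. Put $y_t=[b_t>q/2]$.
2. Run Algorithm 2 on $(a_t)_t$. Let $u_t$ be the resulting satisfying assignment of $\Psi_\kappa$ for tag $t$.
3. Run the learner for at most $T$ steps. Each example is $(E(u_t),y_t)$ for a uniform tag $t$.
4. Answer a query with $0$ unless it equals $E(u)$ with $\Psi_\kappa(u)=1$. In that case, read $(t,a)$ from $u$. Answer $y_t$ if $a=a_t$, and abort otherwise.
5. Output "LWE" if the learner returns $h$ with $h(E(u_t))=y_t$ for at least $9J/10$ tags. In every other case, including any failure above, output "uniform".

The running time is $J2^{o(\lambda)}\le2^{c\lambda/2}$.

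**Uniform samples.** The map $b\mapsto q-b$ preserves usability and flips the label. So the $y_t$ are independent fair bits, also independent of the messages, key and signatures. The learner's execution reveals at most $T=o(J)$ of them. Conditioned on that execution, the others are still independent and fair. By Hoeffding's inequality, the output is "LWE" with probability $o(1)$.

**LWE samples.** If $\theta\ne0$, each $b$ is uniform, and is unusable with probability $O(\lambda^2/q)$. Each error exceeds $\lambda^2$ in absolute value with probability $e^{-\Omega(\lambda^2)}$. Thus, with probability $1-o(1)$, there are $J$ usable samples, Algorithm 2 succeeds, and
$$y_t=\big[(\langle a_t,\theta\rangle\bmod q)>q/2\big]\quad\text{for all }t.$$
On this event, all examples and answers agree with $\bar F$ until an abort. An abort exhibits a forgery. A forger can sample $\theta$ and the LWE instance itself, so Lemma 4 shows that aborts have probability $o(1)$.

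The example distribution does not depend on $\pi$, and its labels agree with every $f_\pi$. By Lemma 1(3), the learner run against $\bar F$ has error at most $1/10$ with probability at least $9/10-T2^{1-\lambda}$. The output is therefore "LWE" with probability at least $9/10-o(1)$.

For large $\lambda$ the advantage exceeds $1/2$, contradicting Assumption 1. ∎

## C Proof of Theorem 4

Both upper bounds rest on the following observation. A *$k$-tree* for $\rho$ is a decision tree in which every path tests exactly $k$ distinct variables left free by $\rho$. Its leaves are terms, and every input satisfies exactly one of them.

**Lemma 5.** *Suppose $f$ has an ROBP of size $s$, and $\rho$ leaves more than $k$ variables free. Then some $k$-tree for $\rho$ has at most $s$ distinct functions $f_{\rho\alpha}$ among its leaves $\alpha$.*

*Proof.* Bypassing the nodes whose variables are fixed by $\rho$ gives an ROBP for $f_\rho$ of size at most $s$ that tests only free variables. Unroll its first $k$ steps into a tree. Where it reaches a sink early, continue by testing unread free variables.

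Let the leaf $\alpha$ correspond to the node $v$. Either $v$ is a sink, or all variables of $\alpha$ lie on a path to $v$ and so are not tested at or below $v$. In both cases $f_{\rho\alpha}$ is the function computed from $v$. There are at most $s$ choices of $v$. ∎

**Consistency.** We claim that $h_\rho(x)=f_\rho(x)$ for every call and every $x\in X$. This is immediate in step 1. Otherwise $x$ is covered, so step 5 finds a term $\alpha$ that $x$ satisfies, in a class with chosen member $\beta$. Then
$$h_\rho(x)=h_{\rho\beta}(x)=f_{\rho\beta}(x)=f_{\rho\alpha}(x)=f_\rho(x).$$
The second equality holds by induction, and the third because $\alpha$ and $\beta$ share a class.

**Size.** The leaves of the tree in Lemma 5 lie in at most $s$ classes, and these classes cover $X$. Each greedy selection therefore covers at least a $1/s$ fraction of the uncovered points. Since $|X|(1-1/s)^{ns}\le2^ne^{-n}<1$, at most $ns$ classes are selected.

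The recursion has at most $\lceil n/k\rceil$ levels, so there are at most $M=(ns)^{\lceil n/k\rceil}$ calls. To describe one call, we record its restriction and either a truth table or, for each term, the index of its child (if any). This takes $O(nK)$ bits. The whole hypothesis is thus described by $b=O(nKM)$ bits, a bound that does not depend on $X$.

**Generalization.** We apply Occam's razor [9]. Let $X$ be the set of distinct points among $m=\lceil(b+\ln(1/\delta))/\epsilon\rceil$ examples. The probability that some $b$-bit hypothesis with error above $\epsilon$ agrees with $f$ on $X$ is at most $2^be^{-\epsilon m}\le\delta$.

**Running time.** The time, including conversion of the hypothesis to a circuit, is polynomial in $m,n,K,M$. Since $n\le s\le2^n$, our choice of $k$ gives
$$\log K+\log M\le k\log(2n)+2(n/k+1)\log s=O\big(\sqrt{n\log n\log s}\big).\tag{3}$$
This proves the theorem. ∎

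## D Proof of Theorem 5

**Lemma 6.** *For every $G:\{0,1\}^n\to\{0,1\}$, at least one of the following holds.*

1. *$G$ has an ROBP of size at most $2^ks^{\lceil n/k\rceil}$.*
2. *There is a set of at most $K^2$ inputs on which no ROBP of size at most $s$ agrees everywhere with $G$.*

*Proof.* Call a restriction $\rho$ with more than $k$ free variables *reducible* if some $k$-tree for $\rho$ has at most $s$ distinct functions $G_{\rho\alpha}$ among its leaves.

Suppose some such $\rho$ is not reducible. For each unordered pair of terms with $G_{\rho\alpha}\ne G_{\rho\beta}$, choose an $x$ where they differ. Record the two inputs obtained by overwriting $x$ with $\rho\alpha$ and with $\rho\beta$. This gives at most $K^2$ inputs. If an ROBP $f$ of size at most $s$ agreed with $G$ on all of them, then $f_{\rho\alpha}=f_{\rho\beta}$ would imply $G_{\rho\alpha}=G_{\rho\beta}$. The tree from Lemma 5 would then show that $\rho$ is reducible. So the second alternative holds.

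Suppose instead that all such restrictions are reducible. We build an ROBP for $G_\rho$ on its free variables by induction. With at most $k$ free variables, use a full decision tree. Otherwise, take a $k$-tree witnessing reducibility and group its leaves by their functions. For each of the at most $s$ groups, take the inductively built program for one member.

The common function of a group does not depend on any variable that occurs in any of the group's terms. Fix all those variables to $0$ in its program, and attach the result to every leaf of the group. The combined program computes $G_\rho$ and is read-once. For $\rho=\varnothing$, its size is at most
$$2+(2^k-1)\sum_{j<\lceil n/k\rceil}s^j\le2^ks^{\lceil n/k\rceil}.\qquad∎$$

We now apply the halving method of [20, 21]. Maintain the set of functions that have ROBPs of size at most $s$ and agree with all answers so far. Let $G$ be their pointwise majority.

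If the first alternative of Lemma 6 holds, submit that ROBP as an equivalence query. Otherwise, make membership queries on the set in the second alternative. Unless the answer is "yes", we obtain a point where the target differs from $G$. This removes at least half of the remaining functions, and never removes the target.

There are $2^{O(s\log s)}$ functions initially, so the learner succeeds within $O(s\log s)$ rounds. Its cost is $O(K^2s\log s)+2^ks^{\lceil n/k\rceil}$, which is $2^{O(\sqrt{n\log n\log s})}$ by (3). ∎
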